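# Proximal Causal Learning without Bridge Functions: Sharp Bounds and the Exact Condition for Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what two proxies of an unobserved confounder reveal about a causal effect. Proximal methods rest on conditional independences, a completeness condition, and the solvability of a Fredholm equation for a bridge function. We drop the last requirement and find the sharp identified set of the interventional distributions, for discrete and continuous treatments, among models with positive continuous densities on compact spaces. Completeness turns out to amount to a linear constraint determined by the observed law. This gives sharp bounds and a necessary and sufficient condition for point identification, which is strictly weaker than the existence of a bridge. For binary outcomes under pairwise independence assumptions, we prove a converse to the proximal identification theorem: either a bridge exists, or the identified set is the whole Manski interval. With complete Gaussian proxies, the effect may be identified without any bridge, confined to a short interval, or entirely unrestricted.

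## 1. Introduction

Unobserved confounding is the main obstacle to learning treatment effects from observational data. Proximal causal learning addresses it with two noisy measurements of the confounder $U$: a treatment proxy $Z$ and an outcome proxy $W$. Building on Kuroki & Pearl (2014), Miao et al. (2018) showed that the effect of a treatment $A$ on an outcome $Y$ is identified if $Z$ is complete for $U$ and a *bridge function* $h$ solves

$$\mathbb E[Y\mid A=a,Z]=\mathbb E[h(a,W)\mid A=a,Z]. \tag{1}$$

Mastouri et al. (2021) turned this result into the kernel estimators KPV and PMMR. Later estimators also use a treatment bridge (Kallus et al., 2021; Cui et al., 2024; Bozkurt et al., 2026).

Solvability of (1) is usually presented as a regularity condition, but it is restrictive. If $W$ is $U$ plus Gaussian noise, it forces $\mathbb E[Y\mid U,A=a]$ to be real analytic in $U$. This leaves a basic question. Are bridges just a convenient way to compute an effect that informative proxies determine anyway, or are they the source of identification?

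Earlier work relaxes other requirements. Kallus et al. (2021) and Zhang et al. (2023) allow non-unique bridges. Ghassami et al. (2023) obtain bounds without completeness, but assume that a nonnegative bridge exists. Shen et al. (2026) allow the equation to have no solution, and study a least-squares functional that agrees with the causal effect when solutions exist. Array decomposition methods (Hu & Schennach, 2008; see Guo et al., 2025) concern a different model, in which $W$ and $Y$ are also conditionally independent. To our knowledge, neither the identified set of the proximal model nor an exact condition for identification was known.

In this work we obtain both.

- **Sharp identified set.** Theorem 1 characterizes the interventional distributions that are compatible with the data. The characterization is convex and involves no latent variable. Corollaries 1 and 2 give sharp bounds and exact conditions for point identification.
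- **A converse to the bridge theorem.** For binary outcomes and finitely many treatments, under the pairwise form of the independence assumptions, the proxies carry no information about the effect unless a bridge exists (Theorem 2).
- **All regimes occur with Gaussian proxies** (Section 4). The effect can be identified when neither bridge exists. The logistic model is only partially identified, and we compute the exact width. In a third model, every continuous dose–response curve with values in $(0,1)$ fits the data exactly.

The main difficulty is to construct complete models with exactly the observed law and a prescribed effect. Completeness is known to be dense, and even generic, when the observed law may vary (Canay et al., 2013; Andrews, 2017). Here that law must stay fixed. Our construction borrows oscillatory corrections and Baire category from convex integration (Nash, 1954; De Lellis & Székelyhidi, 2009).

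## 2. Background

### 2.1 Causal Inference with Proxy Variables

We observe $(A,Z,W,Y)$. The confounder $U$ takes values in an arbitrary measurable space. We omit observed covariates; discrete covariates can be handled stratum by stratum. The target is

$$\beta(a)=\mathbb E[Y\mid do(A=a)]=\mathbb E\big[\mathbb E[Y\mid U,A=a]\big].$$

**Assumption 1 (Structure).** $W\perp\!\!\!\perp(A,Z)\mid U$ and $(W,Y)\perp\!\!\!\perp Z\mid A,U$.

These independences hold in the proxy graph of Mastouri et al. (2021). They allow $W$ to affect $Y$.

Fix a nonempty closed set $\mathcal A_0\subseteq\mathcal A$ of treatment levels. The standard choice is $\mathcal A_0=\mathcal A$. The choice $\mathcal A_0=\{a\}$ is all that the usual proof needs to identify $\beta(a)$.

**Assumption 2 (Completeness).** For each $a\in\mathcal A_0$ and each bounded $l$, if $\mathbb E[l(U)\mid A=a,Z=z]=0$ for all $z$, then $l(U)=0$ almost surely.

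We call a model *strongly complete* if this holds for all integrable $l$. The usual square-integrable version lies between the two. The further condition that $W$ be complete for $Z$ (Mastouri et al., 2021, Assumption 4) is a property of the observed law, so it has no effect on identified sets.

### 2.2 Regularity Assumptions

The spaces $\mathcal A,\mathcal Z,\mathcal W$ and $\mathcal Y\subset\mathbb R$ are compact metric spaces, and $\mathcal A$ has at least two points. Each carries a finite reference measure of full support, which is counting measure when the space is finite. The reference measure on $\mathcal Z$ has no atoms. Put $S=\mathcal A\times\mathcal Z$.

Let $F(u)(a,w,y)$ be the density of $(W,Y)$ given $U=u,A=a$. Let $G(u)(a,z)$ be the density of $(A,Z)$ given $U=u$.

**Assumption 3 (Densities).** The functions $F(u)$ and $G(u)$ are continuous, strictly positive, and bounded uniformly in $u$. They depend measurably on $u$.

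The observed density is then

$$p(a,z,w,y)=\mathbb E\big[F(U)(a,w,y)\,G(U)(a,z)\big].$$

A model is *admissible* if it satisfies Assumptions 1–3 and generates the given $p$. Identified sets are taken over admissible models.

Write $p_{a,z}=p(a,z,\cdot,\cdot)$. A *bridge at $a$* is a finite signed measure $h$ on $\mathcal W$ such that

$$\iint y\,p_{a,z}(w,y)\,dw\,dy=\int p(a,z,w)\,h(dw)\qquad\text{for all }z.$$

Every integrable solution of (1) defines a bridge.

### 2.3 Profiles and Tables

Spaces of continuous functions carry the supremum norm. A *profile* is a function $v\in C(\mathcal A\times\mathcal W\times\mathcal Y)$ whose $W$-marginal $Mv=\int v(a,\cdot,y)\,dy$ does not depend on $a$. Profiles form a Banach space $\mathbb F$. We write

$$v_a=v(a,\cdot,\cdot),\qquad m(v)=\int Mv\,dw,\qquad \ell_a(v)=\iint y\,v_a\,dw\,dy,$$

and also use $M$ for the $W$-marginal of a function on $\mathcal W\times\mathcal Y$.

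Each $F(u)$ is a profile. So is the *interventional profile* $f=\mathbb E F(U)$. Its slice $f_a$ is the density of $(W,Y)$ under $do(A=a)$, and $\beta(a)=\ell_a(f)$.

Let $V\subseteq\mathbb F$ be a closed subspace. A *table in $V$* is a map $K:S\to V$ of the form

$$K=\sum_j v_j\otimes g_j,\qquad v_j\in V,\quad g_j\in C(S),\quad \sum_j\|v_j\|\|g_j\|<\infty,$$

where $(v\otimes g)(s)=g(s)v$. The infimum of these sums is a norm $\|K\|_{\mathcal T}$, which dominates the supremum norm. The space $\mathcal T(V)$ of tables is a quotient of a projective tensor product, so it is complete.

A table is *positive* if every $K(s)$ is strictly positive. It *extends $p$* if

$$K(b,z)_b=p_{b,z}\qquad\text{for all }(b,z)\in S.$$

The table of a model is $K=\mathbb E[F(U)\otimes G(U)]$. Its entry $K(b,z)_a$ describes what would happen under treatment $a$ to the units with $(A,Z)=(b,z)$. The data reveal the entries with $a=b$.

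## 3. Sharp Proximal Identification

### 3.1 The Identified Set

**Definition 1.** A closed subspace $V\subseteq\mathbb F$ is *self-spanning* if some table in $V$ extends $p$ and, for each $a\in\mathcal A_0$,

$$V=\overline{\operatorname{span}}\{K(a,z):\ z\in\mathcal Z,\ K\in\mathcal T(V)\text{ extends }p\}.$$

Let $V_p$ be the closed span of all self-spanning subspaces, with $V_p=\{0\}$ if there are none.

A table in a subspace is a table in every larger subspace. Hence $V_p$ is the largest self-spanning subspace whenever one exists. It depends only on $p$ and $\mathcal A_0$, and Section 3.2 computes it in the main cases.

**Theorem 1 (Sharp identified set).** *A profile $f$ is the interventional profile of an admissible model if and only if*

$$f=\int_S K(s)\,ds\quad\text{for some positive table $K$ in $V_p$ that extends $p$.} \tag{2}$$

*Every such $f$ is attained with $U$ uniform on $[0,1]$ and with $F,G$ jointly continuous in all variables. If $\mathcal A_0$ is countable, the model can also be chosen strongly complete.*

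The proof is in Appendix A. The theorem has three immediate consequences.

- The identified set is convex, although completeness is not a convex condition.
- The assumptions are compatible with $p$ exactly when the set (2) is nonempty. We assume this from now on.
- For finitely many treatments, the identified set is the same under bounded, $L^2$ and $L^1$ completeness.

**Corollary 1 (Sharp bounds).** *Let $\mathcal A$ be finite, and put $Q(b,z)=\{v\in V_p: v\ge0,\ v_b=p_{b,z}\}$. The identified set of $\beta(a)$ is a point or an open interval, with endpoints*

$$\int_S\inf_{v\in Q(s)}\ell_a(v)\,ds\qquad\text{and}\qquad\int_S\sup_{v\in Q(s)}\ell_a(v)\,ds. \tag{3}$$

*It is a point if and only if $\ell_a(v)=0$ for every $v\in V_p$ that has a vanishing slice $v_b$.*

### 3.2 An Explicit Criterion

Define

$$L_a=\overline{\operatorname{span}}\{p_{a,z}:z\in\mathcal Z\},\qquad V_1=\{v\in\mathbb F: v_a\in L_a\text{ for all }a\in\mathcal A_0\}.$$

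**Proposition 1.** *We always have $V_p\subseteq V_1$. Equality holds in each of the following cases:*

1. *$\mathcal A_0$ is a single level.*
2. *$L_a=C(\mathcal W\times\mathcal Y)$ for all $a\in\mathcal A_0$.*
3. *$\mathcal A$ is finite and the space $ML_a$ is the same for all $a\in\mathcal A_0$.*

**Corollary 2 (Point identification).** *Let $a\in\mathcal A_0$. The following condition is sufficient for identification of $\beta(a)$, and it is necessary in each case of Proposition 1:*

$$\iint y\,d(w,y)\,dw\,dy=0\quad\text{for every }d\in L_a\text{ with }Md=0. \tag{4}$$

Condition (4) has a simple dual reading. Call a signed measure $\lambda$ on $\mathcal W\times\mathcal Y$ *bridgeable* if some signed measure $h$ satisfies $\lambda(p_{a,z})=h(Mp_{a,z})$ for all $z$. The functions annihilated by all bridgeable measures are exactly $L_a\cap\ker M$. By the bipolar theorem, (4) holds if and only if $y\,dw\,dy$ lies in the weak\* closure of the bridgeable measures. So the outcome need not have a bridge. It need only be a limit of quantities that do.

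The inclusion $V_p\subseteq V_1$ can be strict, because the outcome under one treatment can act as an additional proxy for the outcome under another. Section 4.1 gives an example.

### 3.3 Connection with Bridge Functions

The proximal assumptions are often stated in the weaker pairwise form

$$W\perp\!\!\!\perp(A,Z)\mid U,\qquad Y\perp\!\!\!\perp Z\mid A,U, \tag{5}$$

as in Assumptions 1–2 of Mastouri et al. (2021). A *pairwise model* satisfies (5) in place of Assumption 1. It satisfies Assumption 2 at all levels, and Assumption 3 with the density of $(W,Y)$ allowed to depend continuously on $z$.

**Theorem 2 (A bridge or nothing).** *Let $\mathcal A=\mathcal A_0$ be finite, let $\mathcal Y=\{0,1\}$, and let $p$ be generated by an admissible model. If a bridge exists at $a$, then $\beta(a)$ is identified among pairwise models. Otherwise its identified set among pairwise models is*

$$\Big(P(Y=1,A=a),\ \ P(Y=1,A=a)+P(A\ne a)\Big). \tag{6}$$

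*The same holds if strong completeness is required.*

The first assertion is the theorem of Miao et al. (2018). The interval (6) is the interior of the bound of Manski (1990), which uses no proxies at all.

### 3.4 A Kernel Estimator without a Bridge

KPV and PMMR estimate $h$, so they have no target when (1) has no solution. One can estimate the interventional law directly instead.

Let $\mathcal A$ be finite and $a\in\mathcal A_0$. Take continuous universal kernels on $\mathcal W\times\mathcal Y$, $\mathcal W$ and $\mathcal Z$, with feature maps $\phi$ and mean embeddings $\mu$. From an i.i.d. sample, form the empirical embedding $\hat\mu_W$ and the operator

$$\hat Cq=\frac1n\sum_{i=1}^n 1\{a_i=a\}\,q(z_i)\,\phi(w_i,y_i),\qquad q\in\mathcal H_{\mathcal Z}.$$

Over $q$ and probability measures $\nu$ on $\mathcal W\times\mathcal Y$, minimize the convex objective

$$\|\mu_\nu-\hat Cq\|^2+\|\mu_{\nu_W}-\hat\mu_W\|^2+\lambda_n\|q\|^2. \tag{7}$$

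Set $\hat\beta(a)=\int y\,d\hat\nu$.

**Proposition 2.** *Let $\mathcal R=\{g\in\mathcal H_{\mathcal{WY}}:\mathbb E[g(W,Y)\mid A=a,Z]=0\}$. Suppose that $\int y\,d\nu$ is the same for all probability measures $\nu$ that annihilate $\mathcal R$ and have marginal $P_W$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\hat\beta(a)\to\beta(a)$ in probability.*

The hypothesis is an RKHS form of (4). It holds whenever $y-h(w)\in\mathcal R$ for some $h$, and also in cases without a bridge. Appendix B proves the corollaries, both propositions and Theorem 2.

## 4. Examples

In each example, $A$, $Z$ and $W$ are independent given $U$, and $Y$ depends only on $(U,A)$ and independent noise. Both proxies are strongly complete for $U$, and $W$ is complete for $Z$, by uniqueness of Fourier or Laplace transforms. We take $\mathcal A_0=\mathcal A$. Appendix C proves all claims.

In Sections 4.1 and 4.3, $U$ is uniform on the circle $\mathbb T=\mathbb R/\mathbb Z$. Each proxy equals $U$ plus noise with a wrapped Gaussian density $\gamma$.

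### 4.1 Identification when no bridge exists

Let $A$ be binary, with a continuous propensity in $(0,1)$ that is not real analytic. Let $\mathcal Y=[0,1]$.

- Under $A=0$, let $Y=U+\eta \bmod 1$, where $\eta$ is wrapped Laplace with Fourier coefficients $(1+k^2)^{-1}$.
- Under $A=1$, let $Y$ have density $1+(2y-1)\zeta(U)$, where $|\zeta|<1$ and $\zeta$ is $C^\infty$ but not real analytic.

Neither level has an outcome bridge or a treatment bridge. Nevertheless **both $\beta(0)$ and $\beta(1)$ are identified**. Condition (4) holds at level 0, where (7) is consistent with a Sobolev kernel. It fails at level 1, so $V_p\ne V_1$.

### 4.2 The logistic model

Let the support of $U$ be a compact interval. Let each proxy be $\mathcal N(U,\sigma^2)$ truncated to $[-T,T]$. Let $A$ be binary with a continuous propensity in $(0,1)$, and let

$$P(Y=1\mid U,A=a)=\operatorname{expit}(\alpha_a+\theta U),\qquad 0<\theta\sigma^2<2T.$$

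Then **$\beta(a)$ is never point identified**. The exact width of the identified interval is given in (12). With $\varrho=\exp\{-\pi^2/(2\theta^2\sigma^2)\}$, it satisfies

$$\limsup_{T\to\infty}\frac{\text{width}}{P(A\ne a)}\le\frac{2(\varrho+\varrho^9+\varrho^{25}+\cdots)}{1-2(\varrho^4+\varrho^{16}+\cdots)}, \tag{8}$$

provided the denominator is positive. For $\theta\sigma=1$, this is less than 1.5% of the Manski width. Under the pairwise assumptions (5), Theorem 2 gives the entire Manski interval for the same data.

### 4.3 Complete proxies that reveal nothing

Let $\mathcal A=[0,1]$, with a positive continuous treatment density $\pi(a\mid u)$. Let $Y$ be binary with $P(Y=1\mid U,A)=\zeta(U)$, where $\zeta:\mathbb T\to(0,1)$ is continuous but not real analytic. The treatment therefore has no effect.

Then **every continuous function $\beta':[0,1]\to(0,1)$ is the dose–response curve of an admissible model**. That model can be chosen strongly complete at every level. Here $\zeta$ may be $C^\infty$ and arbitrarily close to a trigonometric polynomial, for which a bridge exists.

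## 5. Conclusion

We have characterized what the proximal assumptions determine. Completeness confines the latent densities to the linear space $V_p$, and imposes no further restriction on the interventional distributions. A bridge is one way for this constraint to determine the effect. It is the only way in the setting of Theorem 2, while the joint independence implied by the proxy graph gives more.

Several questions remain. Our construction uses compact observed spaces and positive continuous densities. For a continuum of treatment levels, the general theorem concerns bounded completeness. We have not characterized the identified set when $W$ is also assumed complete for $U$. Inference for the bounds (3) is likewise open.

## Appendix A. Proof of Theorem 1

### A.1 Necessity

Take an admissible model, and let $V$ be the closed span of the support of the law of $F(U)$. Since $\mathbb F$ is separable, $F(U)\in V$ almost surely. The Bochner integral $K=\mathbb E[F(U)\otimes G(U)]$ is a positive table in $V$. It extends $p$, and $\int K=f$.

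Fix $a\in\mathcal A_0$, and suppose a bounded linear functional $\lambda$ vanishes on every $K(a,z)$. The bounded function $l(u)=\lambda(F(u))$ satisfies $\mathbb E[l(U)G(U)(a,z)]=0$ for all $z$. By completeness $l(U)=0$ almost surely, so $\lambda$ vanishes on $V$. The Hahn–Banach theorem gives

$$V=\overline{\operatorname{span}}\{K(a,z):z\in\mathcal Z\}. \tag{9}$$

Thus $V$ is self-spanning, so $V\subseteq V_p$ and (2) holds.

### A.2 Exact correction of a table

In the rest of this appendix, $U$ is uniform on $[0,1]$ and $V$ is a closed subspace of $\mathbb F$ on which $m\not\equiv0$.

A *pair* consists of continuous maps $F:[0,1]\to V$ and $G:[0,1]\to C(S)$ with $m(F(u))=\int G(u)=1$. Its table is $\mathbb E[F\otimes G]$, which depends continuously on the pair in the supremum norm. A positive pair defines a model satisfying Assumptions 1 and 3.

A table $D$ is *centered* if $m(D(s))=0$ for all $s$ and $\int D=0$. If two pairs have the same means $\mathbb EF$ and $\mathbb EG$, their tables differ by a centered table.

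The *wave of frequency $\omega\in\mathbb N$* on an interval $I=[u_0,u_0+|I|]$ is $\varphi(u)=\sin(2\pi\omega(u-u_0)/|I|)\,1_I(u)$. It is continuous, with $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=|I|/2$. For any continuous Banach-valued $H$, the Riemann–Lebesgue lemma gives $\mathbb E[\varphi H]\to0$ as $\omega\to\infty$.

**Lemma 1.** *There is a constant $c=c(V)$ with the following property. Let $(F,G)$ be a pair, let $D$ be a centered table in $V$, and let $r,t>0$ satisfy $c\|D\|_{\mathcal T}\le rt$. Then some pair $(F',G')$ with the same means satisfies*

$$\|F'-F\|\le r,\qquad\|G'-G\|\le t,\qquad\mathbb E[F'\otimes G']=\mathbb E[F\otimes G]+D.$$

*Proof.* Fix $v_*\in V$ and $g_*\in C(S)$ with $m(v_*)=\int g_*=1$. Let $c_0$ be the product of the norms of the projections $v\mapsto v-m(v)v_*$ and $g\mapsto g-(\int g)g_*$. Put $c=16\max(c_0,1)$.

Assume $D\ne0$. Applying both projections to a representation of $D$ leaves $D$ unchanged. Hence $D=\sum_j\sigma_j\,v_j\otimes g_j$, with

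$$\|v_j\|=\|g_j\|=1,\qquad m(v_j)=\textstyle\int g_j=0,\qquad\sigma_j>0,\qquad\sum_j\sigma_j\le2c_0\|D\|_{\mathcal T}.$$

Keep finitely many terms, so that the remainder has norm at most $\|D\|_{\mathcal T}/8$. Let $\sigma$ be the sum of the retained $\sigma_j$. Partition $[0,1]$ into intervals of lengths $\sigma_j/\sigma$, with waves $\varphi_j$, and set

$$\Delta F=\frac r2\sum_j\varphi_jv_j,\qquad\Delta G=\frac{4\sigma}r\sum_j\varphi_jg_j.$$

These increments preserve masses and means. The waves have disjoint supports, so $\|\Delta F\|\le r/2$ and $\|\Delta G\|\le t/2$. Moreover, $\mathbb E[\Delta F\otimes\Delta G]$ is exactly the retained part of $D$.

The cross terms $\mathbb E[\Delta F\otimes G]$ and $\mathbb E[F\otimes\Delta G]$ tend to zero in $\mathcal T(V)$ as $\omega\to\infty$. For large $\omega$, the remaining discrepancy is therefore a centered table of norm at most $\|D\|_{\mathcal T}/4$. Repeat with $(r/2,t/2)$, and so on. The increments are summable, and the limit is the required pair. ∎

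### A.3 Realization of positive tables

We use the following fact. Suppose that uniformly bounded operators $\Pi_n$ on $C(S)$ converge strongly to the identity. Then, by dominated convergence, $\sum_j v_j\otimes\Pi_ng_j\to\sum_j v_j\otimes g_j$ in $\mathcal T(V)$ for every table. In particular, interpolating a table with finer and finer partitions of unity converges in table norm.

**Lemma 2.** *Every positive table $K$ in $V$ with $\int m(K(s))\,ds=1$ is the table of a positive pair.*

*Proof.* Put $f=\int K$ and $g(s)=m(K(s))$. Choose $\vartheta\in(0,1)$ so small that $\tilde K=(K-\vartheta f\otimes g)/(1-\vartheta)$ is positive. Then $m(\tilde K(s))=g(s)$ and $\int\tilde K=f$.

Take a finite partition of unity on $S$ by nonzero functions $\chi_j$ whose supports have diameter at most $1/n$. Choose a point $s_j$ in each support. Define a latent class $j$, with probability $\pi_j=\int\chi_jg$, by

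$$F_j=\frac{\tilde K(s_j)}{g(s_j)},\qquad G_j=(1-\vartheta)\frac{\chi_jg}{\pi_j}+\vartheta g.$$

These functions have unit mass and a positive lower bound independent of $n$ and $j$. The table of the mixture is

$$(1-\vartheta)\sum_jF_j\otimes\chi_jg+\vartheta\Big(\sum_j\pi_jF_j\Big)\otimes g.$$

It converges to $K$, by the fact above with $\Pi_nh=\sum_j(h/g)(s_j)\chi_jg$.

Represent the classes by intervals of $[0,1]$, and interpolate linearly across the jumps on sufficiently short intervals. This gives pairs $(F_n,G_n)$ with the same lower bound, whose tables converge to $K$. Their means $(f_n,g_n)$ converge to $(f,g)$.

Add $f-f_n$ to $F_n$ and $g-g_n$ to $G_n$. The table changes by $f\otimes g-f_n\otimes g_n\to0$. Its difference from $K$ is now centered and tends to zero. For large $n$, Lemma 1 removes this difference while preserving positivity. ∎

### A.4 Making the proxy complete

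A *weight* is a family of measures $x(b)=\sum_ic_i(b)\delta_{z_i}$ on $\mathcal Z$, with finitely many fixed points $z_i$ and with $c_i\in C(\mathcal A)$. For a function $H$ on $S$, write $H[x](b)=\sum_ic_i(b)H(b,z_i)$. If $K$ is a table, then $K[x]$ is a table that does not depend on $z$.

Let $N_b\subseteq V\cap\ker m$, for $b\in\mathcal A$, be closed subspaces, and put

$$\mathcal N=\{D\in\mathcal T(V):D(b,z)\in N_b\text{ for all }(b,z)\}.$$

This is a closed subspace. It is stable under multiplication by $C(S)$ and under $D\mapsto D[x]$.

**Lemma 3.** *Let $K_0$ be a positive table in $V$ of total mass one, and let $f=\int K_0$. Let $\mathcal M$ be the set of positive pairs with $\mathbb EF=f$ and table in $K_0+\mathcal N$. Assume:*

*(H) For each $a\in\mathcal A_0$, the values $K(a,z)$, with $K\in K_0+\mathcal N$ and $z\in\mathcal Z$, span a dense subspace of $V$.*

*Then the pairs satisfying Assumption 2 are dense in $\mathcal M$. The strongly complete pairs are dense if, in addition, $\mathcal A_0$ is countable or the following holds:*

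*(H′) Every constant table $v\in V$ is a limit in $\mathcal T(V)$ of tables $K_0[x]+n$, where $x$ is a weight and $n\in\mathcal N$ does not depend on $z$.*

*Proof.* **Step 1: reduction by Baire's theorem.** The set $\mathcal M$ is relatively open in a closed subset of a Banach space, so it is a Baire space.

For a closed set $B\subseteq\mathcal A_0$, a function $e\in C[0,1]$ and $\varepsilon>0$, let $O_1(B,e,\varepsilon)$ consist of the pairs in $\mathcal M$ with this property: for each $b\in B$, some weight $x$ satisfies

$$\|G(\cdot)[x](b)-e\|_{L^1[0,1]}<\varepsilon.$$

Define $O_\infty(B,e,\varepsilon)$ in the same way with the supremum norm. Both sets are open, because $B$ is compact. We prove density of the following sets:

- $O_1(\mathcal A_0,e,\varepsilon)$, which we call the *general case*;
- $O_\infty(\{a\},e,\varepsilon)$, and under (H′) also $O_\infty(\mathcal A_0,e,\varepsilon)$, which we call the *simple cases*.

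This suffices. Intersect these sets over $\varepsilon=1/k$ and a countable dense family of functions $e$, and also over $a$ if $\mathcal A_0$ is countable. In the general case, the functions $G(\cdot)(a,z)$ then span a dense subspace of $L^1[0,1]$ for each $a\in\mathcal A_0$. A bounded function orthogonal to all of them must vanish. In the simple cases they span a dense subspace of $C[0,1]$, and the same conclusion holds for integrable functions.

Now fix $(F,G)\in\mathcal M$, with table $K$, and fix an arbitrarily small $r$ with $0<2r<\min F$. With $c$ from Lemma 1, choose $\delta>0$ such that

$$2\delta+(2+6c)\delta/r<\varepsilon.$$

**Step 2: local approximation.** Put $v=\mathbb E[eF]\in V$. For a weight $x$ and a table $n\in\mathcal N$ not depending on $z$, define

$$\begin{aligned}
\mu(b)&=m\big(v-K[x](b)-n(b)\big),\\
\rho(b)&=v-K[x](b)-n(b)-\mu(b)f,\\
h(u,b)&=e(u)-G(u)[x](b)-\mu(b).
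\end{aligned}$$

Then

$$m(\rho(b))=0,\qquad\mathbb Eh(U,b)=0,\qquad\mathbb E[h(U,b)F(U)]=n(b)+\rho(b). \tag{10}$$

Any finite combination of the values in (H) has the form $K[x](a)+n(a)$. So for each $a\in B$, we can choose $x$ and $n$ such that $|\mu|<\delta$ and $\|\rho\|<\delta$ at $a$, and hence near $a$.

By compactness, there are finitely many such choices, indexed by $j=1,\dots,J$, and continuous cutoffs $\chi_j:\mathcal A\to[0,1]$ with two properties:

- The sets $\{\chi_j=1\}$ cover $B$.
- We have $|\mu_j|<\delta$ and $\|\rho_j\|<\delta$ wherever $\chi_j>0$.

In the general case, take a fine partition of unity $(\kappa_k)$ on $\mathcal A$, with points $b_k$ in its supports, and put $\rho_{jk}=\chi_j(b_k)\rho_j(b_k)$. Then $\|\rho_{jk}\|\le\delta$ and $m(\rho_{jk})=0$. If the partition is fine enough,

$$\sum_j\Big\|\chi_j\rho_j-\sum_k\rho_{jk}\otimes\kappa_k\Big\|_{\mathcal T}<\delta. \tag{11}$$

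In the simple cases, we can instead arrange $J=1$ and $\|\chi_1\rho_1\|_{\mathcal T}<\delta$. Under (H′), take $\chi_1=1$ and use $K[x]-K_0[x]\in\mathcal N$. For $B=\{a\}$, shrink the support of $\chi_1$: dominated convergence in a representation of $\rho_1$ gives $\|\chi_1(\rho_1-\rho_1(a))\|_{\mathcal T}\to0$. In these cases, all sums over $k$ in (11) and below are taken to be empty.

**Step 3: the perturbation.** Let $J'$ be the number of index pairs $(j,k)$. Let $\varphi_{jk}$ be waves of frequency $\omega$ on disjoint intervals of length $1/J'$. Take $R$ large, and at least $\sup_{j,b}\|x_j(b)\|_{\mathrm{TV}}$.

The space $\mathcal Z$ has no isolated points and $G$ is uniformly continuous. We can therefore choose $2J$ distinct points $z_j,z_j'$, outside the supports of all the $x_i$, such that

$$R\,|G(u)(b,z_j)-G(u)(b,z_j')|\le\delta\qquad\text{for all }u,b.$$

Choose $\psi_j\in C(\mathcal Z)$ with $|\psi_j|\le1$, $\int\psi_j=0$ and $\psi_j(z_j)=1$, vanishing at the other chosen points and on the supports of all the $x_i$. A narrow bump at $z_j$ minus a small multiple of another bump will do. Put

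$$x_j^R=x_j+R(\delta_{z_j}-\delta_{z_j'}).$$

Then $\psi_i[x_j^R]=R\,1\{i=j\}$ and $\|x_j^R(b)\|_{\mathrm{TV}}\le3R$. Define

$$\tilde F=F+\frac r\delta\sum_{j,k}\varphi_{jk}\rho_{jk},$$

$$\tilde G(u)(b,z)=G(u)(b,z)+\frac1R\sum_j\psi_j(z)\Big[\chi_j(b)h_j(u,b)-\frac{2J'\delta}r\sum_k\varphi_{jk}(u)\kappa_k(b)\Big].$$

This is a pair with the same means as $(F,G)$. It satisfies $\|\tilde F-F\|\le r$ and $\|\tilde G-G\|\le C/R$, where $C$ does not depend on $R$ or $\omega$. By (10) and the properties of waves, as $\omega\to\infty$,

$$\mathbb E[\tilde F\otimes\tilde G]=K+\frac1R\sum_j\psi_j\chi_jn_j+\frac1R\sum_j\psi_j\Big(\chi_j\rho_j-\sum_k\rho_{jk}\otimes\kappa_k\Big)+o(1)$$

in $\mathcal T(V)$. The second term is centered and belongs to $\mathcal N$. Let $D$ be the sum of the last two terms. It is centered, and (11) gives $\|D\|_{\mathcal T}\le2\delta/R$ for large $\omega$.

Apply Lemma 1 to $(\tilde F,\tilde G)$ and $-D$, with $t=2c\delta/(rR)$. We obtain a pair $(F',G')$ with table in $K+\mathcal N$ and with

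$$\mathbb EF'=f,\qquad\|F'-F\|\le2r,\qquad\|G'-\tilde G\|\le\frac{2c\delta}{rR}.$$

For large $R$ this pair is positive, so it lies in $\mathcal M$. It is arbitrarily close to $(F,G)$ when $r$ is small and $R$ is large.

**Step 4: the new proxy approximates $e$.** Given $b\in B$, choose $j$ with $\chi_j(b)=1$. Then

$$G'[x_j^R](b)-e=\big(G[x_j^R]-G[x_j]\big)(b)-\mu_j(b)-\frac{2J'\delta}r\sum_k\varphi_{jk}\kappa_k(b)+(G'-\tilde G)[x_j^R](b).$$

The first, second and fourth terms are uniformly bounded by $\delta$, $\delta$ and $6c\delta/r$. The third has $L^1$ norm at most $2\delta/r$, and is absent in the simple cases. By the choice of $\delta$, the total is less than $\varepsilon$. This proves density. ∎

### A.5 Sufficiency

Let $K_0$ be a table as in (2). Take $V=V_p$ and $N_b=\{v\in V_p:v_b=0\}$. Then $K_0+\mathcal N$ is exactly the set of tables in $V_p$ that extend $p$. Hence (H) holds, because $V_p$ is self-spanning.

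By Lemma 2, $\mathcal M$ is nonempty. By Lemma 3, it contains a complete pair, which can be chosen strongly complete if $\mathcal A_0$ is countable. This pair generates $p$ and has interventional profile $f$. ∎

## Appendix B. Proofs of the Remaining Results

### B.1 Corollary 1

Fix a positive extension $K$ of $p$ in $V_p$, and let $N_b$ be as in A.5. Every positive extension in $V_p$ takes values in the sets $Q(s)$, so the bounds (3) are valid.

For $s=(b,z)$, moving a feasible point slightly towards $K(s)$ shows that

$$\underline\ell(s):=\inf_{Q(s)}\ell_a=\inf\{\ell_a(K(s)+n):n\in N_b,\ K(s)+n>0\}.$$

For fixed $n$, strict positivity is an open condition on $z$. Hence $\underline\ell$ is upper semicontinuous. It is also bounded, because the elements of $Q(s)$ are nonnegative and have mass $m(K(s))$.

Let $\xi>\underline\ell$ be continuous. Each $(b,z)$ has a neighborhood in $\{b\}\times\mathcal Z$ on which a single $n\in N_b$ gives $K+n>0$ and $\ell_a(K+n)<\xi$. A finite partition of unity combines these into a positive extension with effect less than $\int\xi$. The infimum of $\int\xi$ over such $\xi$ is $\int\underline\ell$, so the lower endpoint is sharp by Theorem 1. The upper endpoint is symmetric, and convexity gives all values in between.

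If $\ell_a$ vanishes on every $N_b$, the endpoints coincide. Otherwise take $n\in N_b$ with $\ell_a(n)\ne0$. For small $\epsilon$, the tables $K\pm\epsilon\,n\otimes1_{\{b\}\times\mathcal Z}$ are positive extensions that move the effect in both directions. Since $K$ was arbitrary, the interval is open. ∎

### B.2 Proposition 1

Definition 1 gives $v_a\in L_a$ for all $v\in V_p$ and $a\in\mathcal A_0$. Thus $V_p\subseteq V_1$, and $p$ has an extension $K$ in $V_1$. It remains to show that $V_1$ is self-spanning in the three cases.

Fix $a\in\mathcal A_0$. Any $n\in V_1$ whose slices vanish near $a$ belongs to the span in Definition 1. Indeed, $K+n\otimes\psi$ extends $p$ for a suitable cutoff $\psi\in C(\mathcal A)$ with $\psi(a)=1$.

Let $v\in V_1$ and $\delta>0$. After subtracting a combination of the $K(a,z)$, we may assume $\|v_a\|<\delta$. It suffices to find such an $n$ within $O(\delta)$ of $v$.

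In cases 1 and 2, choose a continuous $\chi:\mathcal A\to[0,1]$ that equals 1 near $a$ and is supported where $\|v_b\|<\delta$. Put $n_b=(1-\chi(b))(v_b-v_a)$. Then $Mn=0$, $n\in V_1$ and $\|v-n\|\le\delta$.

In case 3, the map $v\mapsto v_a$ sends $V_1$ onto $L_a$. By the open mapping theorem, some $v'\in V_1$ has $v_a'=v_a$ and $\|v'\|\le C\delta$. Take $n=v-v'$. ∎

### B.3 Corollary 2

Any two admissible interventional profiles lie in $V_p$ and have the same $W$-marginal. The difference $d$ of their $a$-slices therefore lies in $L_a\cap\ker M$. So (4) is sufficient.

Conversely, let $d$ violate (4). Choose $\chi,\psi\in C(\mathcal A)$ with $\chi(a)=1$, $\chi\psi=0$ and $\int\psi>0$. In case 3, take $\chi=1_{\{a\}}$. The profile $n_b=\chi(b)d$ lies in $V_1=V_p$. If $K$ is a positive extension in $V_p$, then so is $K+\epsilon\,n\otimes\psi$ for small $\epsilon>0$. The two tables give different values of $\beta(a)$, and Theorem 1 applies. ∎

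### B.4 Theorem 2

Suppose $h$ is a bridge at $a$. In any pairwise model, the bounded function

$$l(u)=\mathbb E[Y\mid U=u,A=a]-\int p(w\mid u)\,h(dw)$$

has conditional mean zero given $(A=a,Z)$. It vanishes by completeness, so $\beta(a)=\int p(w)\,h(dw)$.

Now suppose there is no bridge at $a$. Positivity of the densities places $\beta(a)$ in (6). We show that every value in (6) is attained.

Let $K^0$ be the table of an admissible model, and let $E$ be the closed span of the support of the law of $MF(U)$. By (9), the functions $Mp_{b,z}$, $z\in\mathcal Z$, span a dense subspace of $E$ for each $b$. Let $\mathcal B$ be the set of levels $b$ that have a bridge $h_b$, and put

$$V=\{v\in\mathbb F:Mv\in E,\ \ell_b(v)=h_b(Mv)\text{ for all }b\in\mathcal B\}.$$

By the first paragraph, $F(U)\in V$ almost surely, so $K^0\in\mathcal T(V)$.

Fix $t\in(0,1)$. For each $b\ne a$, replace the $a$-slice of $K^0(b,z)$ by $Mp_{b,z}(w)\,t^y(1-t)^{1-y}$. Since $a\notin\mathcal B$, this replacement is a bounded linear map on $V$. It yields a positive table $K_0$ in $V$ that extends $p$, with

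$$\ell_a\Big(\int K_0\Big)=P(Y=1,A=a)+tP(A\ne a).$$

Define $\Lambda_bv=(Mv,\ell_b(v))$ on $V$, and let $N_b=\ker\Lambda_b$. The range of $\Lambda_b$ is closed. It is the graph of $h_b$ over $E$ if $b\in\mathcal B$, and $E\times\mathbb R$ otherwise.

In both cases, the vectors $\Lambda_bK_0(b,z)$ span a dense subspace of this range. This is immediate for $b\in\mathcal B$. For $b\notin\mathcal B$, a functional annihilating these vectors must have zero coefficient on $\mathbb R$, since it would otherwise yield a bridge. It therefore vanishes on $E$ as well.

By the open mapping theorem, $\operatorname{span}\{K_0(b,z):z\in\mathcal Z\}+N_b$ is dense in $V$. As $\mathcal A$ is finite, this gives (H).

Lemmas 2 and 3 now give a strongly complete pair $(F,G)$ with $\mathbb EF=\int K_0$. Its table $K\in K_0+\mathcal N$ can be taken arbitrarily close to $K_0$, with $F$ bounded below by a fixed positive constant. Define the density of $(W,Y)$ given $(U,A,Z)=(u,b,z)$ to be

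$$F(u)_b+\frac{p_{b,z}-K(b,z)_b}{p(b,z)}.$$

The second term is uniformly small, so this density is positive. Since $K-K_0\in\mathcal N$ and $Y$ is binary, that term has zero $W$-marginal and zero $Y$-marginal. Hence (5) holds. The model generates exactly $p$, and its effect is $\ell_a(\mathbb EF)$, as required. ∎

### B.5 Proposition 2

Let $C$ be the population version of $\hat C$. Universality of the kernel on $\mathcal Z$ gives $(\operatorname{ran}C)^\perp=\mathcal R$. The true interventional density $f_a$ lies in $L_a$, so it annihilates $\mathcal R$. Its embedding therefore lies in $\overline{\operatorname{ran}C}$.

Since the kernels are bounded, $\|\hat C-C\|$ and $\|\hat\mu_W-\mu_W\|$ are $O_P(n^{-1/2})$. Evaluate (7) at $\nu=f_a$ and at a fixed $q$ for which $Cq$ is arbitrarily close to $\mu_{f_a}$. This shows that the minimum of (7) is $o_P(1)$. Hence $\|\hat q\|=o_P(\lambda_n^{-1/2})$, and so $\|(\hat C-C)\hat q\|=o_P(1)$. It follows that

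$$\operatorname{dist}(\mu_{\hat\nu},\operatorname{ran}C)+\|\mu_{\hat\nu_W}-\mu_W\|=o_P(1).$$

The left side is a weakly continuous function on the compact set of probability measures. By hypothesis, all its zeros have outcome mean $\beta(a)$. The claim follows. ∎

## Appendix C. Proofs for the Examples

By (9), in each example $L_a$ is the closed span of the true latent densities $F(u)_a$. We write $K^0$ for the true table.

**Lemma 4.** *If $\zeta\in C(\mathbb T)$ is not real analytic, then the pairs $(\gamma(\cdot-u),\ \zeta(u)\gamma(\cdot-u))$, $u\in\mathbb T$, span a dense subspace of $C(\mathbb T)^2$.*

*Proof.* An annihilating pair of measures satisfies $\gamma*\lambda_0+\zeta\,(\gamma*\lambda_1)=0$. Both convolutions are real analytic. If $\gamma*\lambda_1\not\equiv0$, then $\zeta$ is a continuous ratio of analytic functions of one variable, hence analytic. So both convolutions vanish. No Fourier coefficient of $\gamma$ is zero, so $\lambda_0=\lambda_1=0$. ∎

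### C.1 Section 4.1

By completeness, an outcome bridge would give $\mathbb E[Y\mid U=u,A=a]=\gamma*h(u)$, which is analytic. At level 0, the regression has Fourier coefficients of exact order $|k|^{-3}$. At level 1, it equals $\frac12+\zeta/6$. Neither is analytic.

A treatment bridge $q$ solves $\mathbb E[1\{A=a\}q(Z)\mid W]=1$. It would give $P(A=a\mid U=u)\,(\gamma*q)(u)=1$, which would make the propensity analytic.

At level 0, each function $e^{2\pi iky}$ has a bridge, namely a multiple of $e^{2\pi ikw}$. Thus the $W$-marginal of any element of $L_0$ determines its $Y$-marginal, which proves (4). An RKHS containing all smooth functions contains the real and imaginary parts of these relations. They determine the law of $Y\bmod1$, which has no atoms, so the hypothesis of Proposition 2 holds.

At level 1, Lemma 4 shows that $d(w,y)=2y-1$ lies in $L_1$. This function violates (4).

Since $\zeta$ is smooth, division of Fourier coefficients gives a smooth periodic $\xi$ with $\mathbb E\xi(u+\eta)=\frac12+\zeta(u)/6$. Put $\lambda(v)=\ell_1(v)-\iint\xi(y)v_0$. This functional vanishes on the true latent densities, hence on $K^0$.

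Let $K$ be any extension of $p$ in $V_p$. The slice $K(1,z)_1$ is observed. The slice $K(1,z)_0$ lies in $L_0$ and has an observed $W$-marginal, so its $Y$-marginal is determined. Hence $\lambda(K(1,z))=\lambda(K^0(1,z))=0$. By self-spanning, $\lambda$ vanishes on $V_p$. Therefore $\beta(1)=\iint\xi(y)f_0$, which is identified.

### C.2 Section 4.2

Put $\tau=\theta\sigma^2$, $c=e^{\alpha_a}$ and $\gamma_\sigma(w)=e^{-w^2/2\sigma^2}$. Up to a factor depending on $u$,

$$F(u)_a(w,y)\propto\gamma_\sigma(w)\,c^y\,e^{(w+\tau y)u/\sigma^2}.$$

This is the sufficiency of $W+\tau Y$ used by Stefanski & Carroll (1987). The exponentials span a dense subspace of $C[-T,T+\tau]$, so

$$L_a=\{\gamma_\sigma(w)\,c^y\,g(w+\tau y):g\in C[-T,T+\tau]\}.$$

For any continuous $r$, the equation $g(w)+cg(w+\tau)=r(w)$ has a continuous solution, built interval by interval. Hence $ML_a=C(\mathcal W)$, and case 3 of Proposition 1 applies.

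In (3), only the points $s=(1-a,z)$ contribute to the width. Write $K^0(1-a,z)_a=\gamma_\sigma(w)c^yg_z(w+\tau y)$, where $g_z>0$. For $t\in[-T,-T+\tau)$ and $k\ge0$, put $t_k=t+k\tau$.

The feasible $a$-slices correspond to the functions $g_z+n\ge0$, where $n$ is continuous and $n(t_k)=(-1/c)^kn(t)$. Nonnegativity is equivalent to

$$-\min_{k\text{ even}}c^kg_z(t_k)\ \le\ n(t)\ \le\ \min_{k\text{ odd}}c^kg_z(t_k),$$

with minima over $t_k\le T+\tau$. Let $\Delta_z(t)>0$ be the length of this range. The resulting change in $\ell_a$ is $-\int n(t)B(t)\,dt$, where

$$B(t)=\sum_{k:\,t_k\le T}(-1/c)^k\gamma_\sigma(t_k).$$

On each of finitely many subintervals, $B/\gamma_\sigma$ is a nonzero polynomial in $e^{-t\tau/\sigma^2}$. So $B$ has finitely many zeros, and the extremal choices of $n$ are piecewise continuous. Cutting them off near their breakpoints and the endpoints gives feasible continuous approximations. Therefore

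$$\text{width}=\int_{\mathcal Z}\int_{-T}^{-T+\tau}|B(t)|\,\Delta_z(t)\,dt\,dz>0. \tag{12}$$

In particular no bridge exists, so Theorem 2 gives the interval (6) among pairwise models.

Since $k$ and $k+1$ have opposite parity, for $t_k\le T$ we have

$$c^{-k}\gamma_\sigma(t_k)\,\Delta_z(t)\le\gamma_\sigma(t_k)\big(g_z(t_k)+cg_z(t_{k+1})\big)=Mp_{1-a,z}(t_k).$$

Let $B^+$ be the sum defining $B$ with the signs removed. Summing over $k$ and integrating gives

$$\text{width}\le P(A\ne a)\,\sup_t|B(t)|/B^+(t).$$

The terms of $B^+$ are proportional to $\exp\{-\theta^2\sigma^2(k+x)^2/2\}$ for a real shift $x$. As $T\to\infty$, both sums approach the corresponding sums over $\mathbb Z$, uniformly in $t$. By Poisson summation, the ratio of the latter sums is

$$\Big|\sum_{j\text{ odd}}\varrho^{j^2}e^{i\pi jx}\Big|\Big/\sum_{j\text{ even}}\varrho^{j^2}e^{i\pi jx},$$

which gives (8).

### C.3 Section 4.3

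Lemma 4 gives $L_a=C(\mathcal W\times\mathcal Y)$ for all $a$. Hence $V_p=\mathbb F$, by Proposition 1.

For a continuous $t:[0,1]\to(0,1)$ and $\chi_N(a,b)=(1-(a-b)^2)^N$, define

$$K_0(b,z)_a=\chi_N(a,b)\,K^0(b,z)_a+(1-\chi_N(a,b))\,Mp_{b,z}(w)\,t(a)^y(1-t(a))^{1-y}.$$

This is a table, because $\chi_N$ is a polynomial and profiles with zero $W$-marginal can be multiplied by functions of $a$. It is positive and extends $p$. Its dose–response curve is

$$\mathbb E[Y\chi_N(a,A)]+t(a)\big(1-\mathbb E\chi_N(a,A)\big).$$

Both expectations tend to zero uniformly in $a$. For large $N$, the function $t$ that makes this curve equal to $\beta'$ is continuous and takes values in $(0,1)$. Theorem 1 then gives an admissible model with curve $\beta'$.

For strong completeness at every level, we verify (H′). Let $\mathcal C$ be the closure in $\mathcal T(\mathbb F)$ of the tables $K^0[x]+n$ appearing there. Using $K^0$ in place of $K_0$ changes nothing, since their difference lies in $\mathcal N$. The space $\mathcal C$ is stable under multiplication by $C(\mathcal A)$.

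The translates of $\gamma$ span a dense subspace of $C(\mathbb T)$. By a partition of unity in $b$, each $e\in C(\mathbb T)$ is a uniform limit of functions $G(u)[x](b)$ in the true model. Hence $\mathbb E[eF]\in\mathcal C$. The true profiles $F(u)$ do not depend on $a$. By Lemma 4, $\mathcal C$ therefore contains every profile $\iota(d)$ whose slices all equal a fixed $d\in C(\mathcal W\times\mathcal Y)$.

Finally, any $v\in\mathbb F$ is a limit of profiles of the form $v'_a=\sum_k\kappa_k(a)v_{b_k}$, where $(\kappa_k)$ is a partition of unity. The table $b\mapsto v'-\sum_k\kappa_k(b)\,\iota(v_{b_k})$ lies in $\mathcal N$. So $v'\in\mathcal C$, and thus $v\in\mathcal C$. This proves (H′), and Lemma 3 completes the argument. ∎
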